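# Statistical Mechanics of Deep Linear Networks beyond $L_2$ Regularization: Universality and Breakdown of Kernel Renormalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the width of a deep linear network is proportional to the number of training examples, its Gibbs posterior is that of a kernel machine whose kernel is rescaled by one order parameter. This result of Li and Sompolinsky, like its later exact versions, assumes a Gaussian weight prior. We remove that assumption. For generically oriented data with a prescribed kernel, we prove an explicit scalar renormalization for every symmetric prior of finite variance that is either sharp sub-Gaussian or not sub-Gaussian. This covers every $L_p$ penalty, as well as binary weights. The hidden-layer priors enter only through their variance, whereas the readout prior changes the self-consistent equation. The classification is sharp: for every other prior, the formula fails on some data once there are three hidden layers. For these priors, under a mild tail condition, we integrate out the hidden layers using a different order parameter, consisting of a distribution and a list of condensed units. Finally, we show that genericity cannot be dropped. A narrow binary network can learn a binary teacher from too few examples for any renormalization of the input kernel to succeed.

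## I. Introduction

Deep linear networks are among the few models in which the effects of width, depth and sample size on learning can be calculated together. Li and Sompolinsky [1] did so for width $N$ proportional to the number of examples $P$. Their Back-Propagating Kernel Renormalization (BPKR) removes the layers one at a time, starting from the output. What remains is Gaussian process regression with the input kernel multiplied by $u_0^L$, where $L$ is the number of hidden layers. At zero temperature,

$$1-\sigma^{-2}u_0=\alpha\,(1-u_0^{-L}r_0). \tag{1}$$

Here $\alpha=P/N$, $\sigma^2$ is the prior variance, and $r_0$ is a statistic of the data.

The theory has since been made exact at finite size. Zavatone-Veth and Pehlevan [2] wrote the posterior as a scale mixture of Gaussian processes. Hanin and Zlokapa [3] evaluated the single-output, zero-temperature evidence at every width and depth. Bassetti et al. [4] obtained Wishart mixtures for several outputs and for convolutional layers. Extensions to nonlinear units are developed in [5,6].

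The solutions [1–4] all rest on Gaussian weights, that is, on $L_2$ regularization. Other regularizers are left as an open direction in [1]. Non-Gaussian weights are understood at infinite width with a fixed data set [7], and so are the typical fluctuations of norms in deep products [8]. Those results do not determine the posterior when $P\propto N$. The likelihood then varies by factors $e^{cN}$, so learning selects weights that are exponentially rare under the prior. We know of no earlier solution in this regime for general priors.

In this work we determine for which priors an explicit scalar theory holds, and what replaces it otherwise. Section II states the scalar theory, which contains Eq. (1) as its Gaussian case. Section III draws consequences for generalization. Section IV shows that the condition on the prior is sharp and treats the remaining priors, together with general losses. The proofs are in the appendices.

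## II. Kernel renormalization for general regularizers

### A. Learning with a general prior

The network has $N_0$ inputs, $L\ge1$ hidden layers of width $N$, and one output. Its weight matrices are $\sigma W_1,\dots,\sigma W_{L+1}$, with readout $W_{L+1}=a^\top$. Under the prior all entries are independent. Those of $W_l$ have a symmetric law $\mu_l$ of variance one. A penalty $T\sum V(w)$ corresponds to $\mu_l\propto e^{-V}$, and discrete laws are also allowed.

Propagating the readout backward gives

$$b_L=a,\qquad b_l=N^{-1/2}W_{l+1}^\top b_{l+1},\qquad \theta=b_0,\qquad f(x)=\sigma^{L+1}N_0^{-1/2}\theta^\top x. \tag{2}$$

For inputs $X=(x^1,\dots,x^P)$ and labels $Y=(y^1,\dots,y^P)^\top$, the partition function at temperature $T$ is the prior average

$$Z=\mathbb E\exp\Big[-\frac1{2T}\sum_{i=1}^P\big(f(x^i)-y^i\big)^2\Big].$$

We write $\pi$ for the posterior law of $\theta$, and $K_0=\sigma^2X^\top X/N_0$ for the input kernel.

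Our reference is the single-layer model with prior $\theta\sim\mathcal N(0,qI)$. Its posterior $\pi_q$ is Gaussian. With $U=\sigma^{2L}q$, its partition function satisfies

$$\frac1N\log Z_G(q)=-\frac1{2N}\log\det(I+UK_0/T)-\frac1{2N}Y^\top(UK_0+TI)^{-1}Y. \tag{3}$$

**Thermodynamic limit:** We fix $L$, $\sigma$, $T$ and the priors. We let $N\to\infty$ with $P/N\to\alpha$ and $N_0/N\to\kappa$, both positive and finite. For $T>0$ we assume

$$\|K_0\|\le C,\qquad |Y|^2\le CN,\qquad \mathrm{Tr}\,K_0\ge N/C,\qquad Y^\top K_0Y\ge N/C. \tag{D}$$

As part of (D) we also assume that both terms in Eq. (3) converge for every $q\geq0$, which is always true along a subsequence. The limit of Eq. (3) is denoted $\phi(q)$.

**Generic orientation:** A non-Gaussian first layer singles out a basis of input space, so the kernel alone no longer specifies the problem. We call the data *generically oriented* if $X=OX_0$, where $(X_0,Y)$ is deterministic and $O$ is uniform on $SO(N_0)$. This puts no restriction on $K_0$ or $Y$. Gaussian inputs with random labels or a Gaussian teacher, as in the template model of [1], are mixtures of such data.

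**Three kinds of prior:** Let $\Lambda(t)=\log\int e^{tw}\mu(dw)$. The law $\mu$ is *sub-Gaussian* if $\Lambda(t)\le Ct^2$ for all $t$. It is *sharp sub-Gaussian* [9] if $\Lambda(t)\le t^2/2$ for all $t$.

| Kind | Examples |
|---|---|
| Sharp sub-Gaussian | $L_p$ penalties with $p\ge2$, uniform weights, binary weights |
| Not sub-Gaussian | $L_p$ penalties with $0<p<2$, Student laws of finite variance |
| Sub-Gaussian, not sharp | elastic net, Gaussian spike-and-slab, ternary weights of density below $1/3$ |

For $p>2$, the logarithm of the density ratio to the standard Gaussian is concave in $w^2$. The two densities therefore cross twice as functions of $w^2$, so $w^2$ is smaller in convex order than a squared standard Gaussian. Sharpness follows because $\cosh(tw)$ is convex in $w^2$. The examples in the last row are not sharp because their fourth moments exceed $3$.

### B. The scalar renormalization

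Define

$$\eta(u)=\tfrac12(u-1-\log u),\qquad J(v)=\sup_\lambda\Big[\lambda v-\log\int e^{\lambda w^2}\mu_{L+1}(dw)\Big],$$

$$I_1(q)=\min\big\{J(v)+(L-1)\eta(u):\ v\,u^{L-1}=q,\ v\ge0,\ u>0\big\}. \tag{4}$$

Here $J(v)$ is the cost of giving the readout mean square $v$. The term $\eta(u)$ is the cost for a *Gaussian* layer to multiply the mean square of the back-propagated vector by $u$.

**Theorem 1.** *Suppose that $\mu_1,\dots,\mu_L$ are sharp sub-Gaussian, or that $\mu_{L+1}$ is not sub-Gaussian.*

*(i) Let $T>0$, and let the data satisfy (D) and be generically oriented. Then, in probability,*

$$\frac1N\log Z\to F:=\max_{q\ge0}\,[\phi(q)-I_1(q)]. \tag{5}$$

*If the maximizer $q_*$ is unique, then also*

$$N^{-1}d_2(\pi,\pi_{q_*})^2\to0 \tag{6}$$

*in probability, where $d_2$ is the quadratic Wasserstein distance.*

*(ii) If in addition $\mu_1$ is Gaussian, part (i) holds for every orientation. At $T=0$, take any data for which $K_0$ is invertible and $r_0=Y^\top K_0^{-1}Y/P$ has a positive finite limit. Then $\pi$ is a mixture of the $\pi_q$, and the posterior mean distance from $q$ to the set of maximizers of $\phi_0-I_1$ tends to zero, where*

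$$\phi_0(q)=-\frac\alpha2\Big(\log q+\frac{r_0}{\sigma^{2L}q}\Big). \tag{7}$$

When all layers share one prior, the hypothesis covers the first two rows of the table.

### C. Predictor statistics

Suppose that $q_*>0$, and put $\Delta=-2q_*\phi'(q_*)$ and $u_0=\sigma^2u$. Stationarity in $u$ gives $1-u=\Delta$. Stationarity in $v$ says that $\lambda=-\Delta/2v$ is a subgradient of $J$ at $v$. We collect the resulting formulas.

> **Renormalization factor:** $U=\sigma^2v\,u_0^{L-1}$, where
> $$1-\sigma^{-2}u_0=\Delta,\qquad v=\frac{\int w^2e^{-\Delta w^2/2v}\,\mu_{L+1}(dw)}{\int e^{-\Delta w^2/2v}\,\mu_{L+1}(dw)}. \tag{8}$$
> At zero temperature, $\Delta=\alpha(1-r_0/U)$.
>
> **Predictor:** $f(x)$ is asymptotically Gaussian, with
> $$\langle f(x)\rangle=Uk_0^\top(UK_0+TI)^{-1}Y,$$
> $$\langle\delta f(x)^2\rangle=UK_0(x,x)-U^2k_0^\top(UK_0+TI)^{-1}k_0. \tag{9}$$
> Here $k_0=\sigma^2X^\top x/N_0$ and $K_0(x,x)=\sigma^2|x|^2/N_0$.

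The equation for $u_0$ is absent when $L=1$. The equation for $v$ applies when $\lambda$ is interior to the set on which $\int e^{\lambda w^2}d\mu_{L+1}$ is finite. For a readout that is not sub-Gaussian, the only other possibility is $\Delta=0$ with $v\ge1$.

The precise meaning of Eq. (9) follows from Eq. (6). The squared $d_2$ distance between the law of $f(x)$ and this Gaussian tends to zero on average over any test distribution for which $\|\mathbb E_x xx^\top\|$ is bounded.

For a Gaussian readout, Eq. (8) gives $v=1-\Delta$. Hence $U=u_0^L$, and we recover Eq. (1). The equation of Li and Sompolinsky is thus unchanged by any sharp sub-Gaussian choice of hidden priors.

## III. Generalization

### A. Dependence on the regularizer

We consider the zero-temperature functional $\phi_0-I_1$. It applies directly under Theorem 1(ii). Up to an additive constant, it is also the $T\to0$ limit of the functional in Eq. (5) when the spectrum of $K_0$ is bounded away from zero. The bias is then independent of $U$, and the variance is proportional to $U$.

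**$L_p$ penalties:** For $\mu_{L+1}\propto e^{-c|w|^p}$ the maximizer is unique. Indeed, integration by parts under the tilted law gives $2vJ'(v)=cp\langle|w|^p\rangle_\lambda-1$, which increases with $\lambda$. So $J$ is convex in $\log v$. Also, $\eta$ is convex in $\log u$, and $\phi_0$ is strictly concave in $\log q$.

**Penalties weaker than quadratic:** For $p<2$ we have $J=0$ on $[1,\infty)$. Consequently

$$U=r_0\qquad\text{whenever } r_0\ge\sigma^{2L}.$$

In this small-noise regime the $L_2$ theory predicts an error that decreases with width [1]. With an $L_1$ penalty the error is independent of both width and depth, and letting $\alpha\to0$ does not restore the Gaussian process value $U=\sigma^{2L}$. A single hidden layer already selects the evidence-maximizing scale, which Gaussian networks with $\sigma=1$ attain at infinite depth [3].

**Binary weights:** Here $v=1$, so $U=\sigma^2u_0^{L-1}$. One layer of renormalization is lost. For $L=1$ the Gaussian process formulas hold at every load.

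### B. Teachers aligned with the weight basis

The genericity assumption in Theorem 1(i) cannot be removed. A network with non-Gaussian weights can exploit structure that the kernel does not record.

**Proposition 2.** *Let all weights be $\pm1$, with $\sigma=1$, $L\ge2$ and $\alpha>1$. Let the inputs be independent standard Gaussian vectors, and let $Y=X^\top\theta_*/\sqrt{N_0}$ with $\theta_*\in\{\pm\frac12\}^{N_0}$. There is a constant $C$ such that, for each $0<T<1$, with probability tending to one,*

$$\varepsilon_g=N_0^{-1}\langle|\theta-\theta_*|^2\rangle\le C\,T^{1-1/\alpha}.$$

This holds for every positive limiting ratio $P/N_0$. In contrast, the mean predictor in Eq. (9) has its weight vector in the span of the training inputs. For $P<N_0$ its error is at least $\frac14(1-P/N_0)-o(1)$, whatever the values of $U$ and $T$.

## IV. Beyond scalar renormalization

### A. Sharpness of the condition

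**Theorem 3.** *Let $L\ge3$ and $T>0$, and let all layers share a prior that is sub-Gaussian but not sharp. Take generically oriented data satisfying (D), and multiply $Y$ by a sufficiently large constant. Then for some $\delta_0>0$, we have $N^{-1}\log Z\ge F+\delta_0$ with probability tending to one.*

Thus, for a common symmetric prior of finite variance and $L\ge3$, Eq. (5) holds for all such data if and only if the prior is sharp sub-Gaussian or not sub-Gaussian. In the remaining case it becomes cheaper to amplify the signal through a few units than through the whole layer.

### B. Back-propagating a distribution

Call a sub-Gaussian prior *regular* if $\beta=\lim_{t\to\infty}2\Lambda(t)/t^2$ exists. Bounded priors are regular, as are densities $e^{-V}$ for which $V(w)/w^2$ has a limit in $(0,\infty]$. If that limit is zero, Theorem 1 applies.

Write $\hat\rho(b)$ for the empirical law of the entries of a vector $b$, and $\hat s(b)$ for their mean square. Write $m_2$ for the second moment, $D$ for relative entropy, and a star for the Legendre transform.

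A **state** is a pair $\omega=(\rho,c)$, where $\rho$ is a law with $m_2(\rho)<\infty$ and $c$ is a finite list of real numbers called *spikes*. It describes a vector whose entries follow $\rho$, apart from a few entries $\sqrt N c_j$. A state in layer $l+1$ determines

$$\nu_\omega=\mathrm{law}\Big(\sqrt{m_2(\rho)}\,G+\sum_jc_jw_j\Big),\qquad \Lambda_\omega(t)=\int\Lambda(tx)\rho(dx)+\frac\beta2|c|^2t^2.$$

Here $G$ is standard Gaussian, the $w_j$ are independent with law $\mu_{l+1}$, and $\Lambda$ and $\beta$ belong to $\mu_{l+1}$. The law $\nu_\omega$ governs ordinary entries of $b_l$, while $\Lambda_\omega$ governs its spikes.

A **chain** is a sequence of states $\omega_L,\dots,\omega_0$, preceded by $\omega_{L+1}=(\delta_0,(1))$. With $n_0=\kappa$ and $n_l=1$ for $l\ge1$, its action is

$$\mathcal A=\sum_{l=0}^L\Big[n_l\,D(\rho_l\,\|\,\nu_{\omega_{l+1}})+\sum_j\Lambda^*_{\omega_{l+1}}(c_{l,j})\Big]. \tag{10}$$

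Its endpoint is $(\rho_0,s)$, where $s=m_2(\rho_0)+|c_0|^2/\kappa$.

**General losses:** Let $\theta_*$ be a deterministic teacher vector, possibly zero, such that $\hat\rho(\theta_*)$ converges in $d_2$. Let $\mathcal E\ge0$ be a function on $\mathbb R^{N_0}\times\mathbb R^{N_0}$ with $\mathcal E(0,0)\le CN$. Assume that it is $C_R\sqrt N$-Lipschitz on each ball of radius $R\sqrt N$. Set

$$Z=\mathbb E\,e^{-\mathcal E(O^\top\theta,\,O^\top\theta_*)},\qquad \Phi_O(\theta)=\frac1N\log\frac1{N_0!}\sum_{\Pi}e^{-\mathcal E(O^\top\Pi\theta,\,O^\top\theta_*)},$$

where $\Pi$ runs over coordinate permutations. This includes the squared loss at $T>0$, and the hinge and logistic losses with fixed binary labels, when $\|K_0\|$ is bounded.

For $s\ge m_2(\rho)$, define a vector $\theta^{\rho,s}$ as follows. Its first $N_0-1$ entries are the averages of the quantile function of $\rho$ over equal intervals. Its last entry is nonnegative and makes $\hat s=s$. Then $\phi_N(\rho,s)=\mathbb E_O\Phi_O(\theta^{\rho,s})$ is the free energy of a single-layer model with a prescribed weight histogram. It involves neither the hidden layers nor the priors.

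**Theorem 4.** *Suppose that all priors are sub-Gaussian and regular.*

*(i) Under the prior, $(\hat\rho(\theta),\hat s(\theta))$ satisfies a large deviation principle at speed $N$, with the weak topology on laws. Its rate function $I$ is good. It is the lower semicontinuous envelope of the infimum of $\mathcal A$ over chains with the given endpoint.*

*(ii) For $O$ uniform on $SO(N_0)$, in probability,*

$$\frac1N\log Z-\sup_{\rm chains}\big[\phi_N(\rho_0,s)-\mathcal A\big]\to0. \tag{11}$$

Stopping the chain at layer $1$ gives the rate function of $\hat s(b_1)$. If $\mu_1$ is Gaussian, this rate replaces $I_1$ in the zero-temperature statement of Theorem 1(ii), and no assumption on the orientation is needed.

## V. Discussion

**Summary:** The scalar theory extends to a precisely identified class of priors. The hidden layers contribute the Gaussian cost $\eta$, and the readout contributes its own cost $J$. Outside this class, the order parameter passed from layer to layer is a state $(\rho,c)$.

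**Relation to other methods:** The role of sharp sub-Gaussian laws was discovered by Guionnet and Husson [9] for large deviations of the top eigenvalue of Wigner matrices. The failure of universality for other laws, and its connection with localization, are due to Augeri, Guionnet and Husson [10] and to Cook, Ducatez and Guionnet [11]. We borrow from these works the separation of a vector into small and large entries across a gap of scales. A change of behavior at $p=2$ is familiar from large deviations on $\ell_p$ balls [12]. Condensation of hidden units beyond kernel renormalization is also the subject of [13].

The additional steps here are the propagation of this separation through a product of matrices and the passage from the prior to the posterior. The latter combines rearrangement with the standard device of a conditioned first moment.

**Limitations and extensions:** We treat one output at fixed depth and give no convergence rates. Exactly zero temperature is covered only for a Gaussian first layer; otherwise $T\to0$ follows $N\to\infty$. In Eq. (11) we do not evaluate the single-layer term $\phi_N$ in closed form.

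## Appendix A: Lower bounds under the prior

We use the theorems of Cramér, Sanov and Varadhan [14]. We also use the Gärtner–Ellis theorem [14] in the following form. If $a_n\to\infty$ and $a_n^{-1}\log\mathbb E e^{a_ntX_n}$ converges for all real $t$ to a finite differentiable function $\lambda$, then $X_n$ satisfies a large deviation principle with speed $a_n$ and rate $\lambda^*$.

Let $\nu_b$ be the law of $N^{-1/2}\sum_iw_ib_i$. Given $b_{l+1}$, the entries of $b_l$ are independent with law $\nu_{b_{l+1}}$. Setting $b_{L+1}=\sqrt N\in\mathbb R$ includes the readout in this statement.

For a state with $k$ spikes, let $B_\epsilon(\omega)$ be the set of vectors satisfying two conditions. The first $k$ entries, divided by $\sqrt N$, are within $\epsilon$ of $c$. The empirical law of the other entries is within $\epsilon$ of $\rho$ in $d_2$.

**Lemma 5.** *For every chain and every $\epsilon>0$,*

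$$\liminf N^{-1}\log\mathbb P(\theta\in B_\epsilon(\omega_0))\ge-\mathcal A.$$

*The same holds for $b_1$ with the term $l=0$ omitted. The prior $\mu_{l+1}$ needs to be sub-Gaussian only if $\omega_l$ has spikes, and regular only if both $\omega_l$ and $\omega_{l+1}$ do.*

*Proof.* Put $\omega=\omega_{l+1}$. Condition on a sequence $b=b_{l+1}\in B_{\epsilon_N}(\omega)$ with $\epsilon_N\to0$. Convergence in $d_2$ forces the non-spike entries to be uniformly $o(\sqrt N)$. By Lindeberg's theorem, $\nu_b\to\nu_\omega$ weakly.

Suppose that $D(\rho_l\|\nu_\omega)<\infty$. Truncate the density of $\rho_l$, and then approximate it boundedly in $L^1(\nu_\omega)$. This gives a continuous, compactly supported density $h$ such that $h\nu_\omega$ is arbitrarily close to $\rho_l$ in $d_2$ and has almost the same relative entropy.

The laws proportional to $h\nu_b$ converge to $h\nu_\omega$, and their entropies relative to $\nu_b$ converge. Under these laws the non-spike entries of $b_l$ meet their target with probability tending to one. The inequality

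$$\log\mathbb P(E)\ge-\frac{D(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(E)}$$

then gives the first term of Eq. (10).

For a spike, apply Gärtner–Ellis to $b_{l,j}/\sqrt N$. Its scaled log-moment generating function is $N^{-1}\sum_i\Lambda(tb_i)$, which converges to the differentiable function $\Lambda_\omega(t)$. This gives the second term. The costs add by conditional independence.

The bound holds along every such sequence $b$. Hence, for any $\delta>0$, it holds up to $\delta$ uniformly on some $B_{\epsilon'}(\omega_{l+1})$ for large $N$. Choose these neighborhoods successively for $l=0,\dots,L$ and multiply. ∎

Define

$$I_0(s)=\min\{I_1(q)+\kappa\eta(u):qu=s\},\qquad \mathcal G_\epsilon(s)=\{\theta:d_2(\hat\rho(\theta),\mathcal N(0,s))<\epsilon\}.$$

Since $\eta(e^x)$ is convex, $I_0(s)$ is the minimum of $J(v)+\sum_{l<L}n_l\eta(u_l)$ subject to $v\prod_lu_l=s$. It is lower semicontinuous. Moving all variables toward $1$ shows that it is nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$.

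For all priors,

$$\liminf N^{-1}\log\mathbb P(\theta\in\mathcal G_\epsilon(s))\ge-I_0(s). \tag{A1}$$

To see this, condition $a$ on $|\hat s(a)-v|<\delta$ at one large value of $N$, and let $\rho_L$ be the law of one entry. Then $|m_2(\rho_L)-v|\le\delta$. Cramér's theorem and superadditivity of relative entropy give $D(\rho_L\|\mu_{L+1})\le J(v)+\delta$. Continue the chain without spikes, using centered Gaussians with variance ratios $u_l$. Each step costs at most $n_l\eta(u_l)$, and Lemma 5 applies.

## Appendix B: Upper bounds for the norm

For a symmetric law $\nu$, let $Q_\nu$ be the odd nondecreasing quantile map that sends $\mathcal N(0,1)$ to $\nu$. We may realize the vectors in Eq. (2) as

$$b_{l,j}=Q_{\nu_{b_{l+1}}}(g_{l,j}), \tag{B1}$$

with independent standard Gaussian vectors $g_l$.

We use the following observation twice.

**(U)** Suppose that $\xi_N$ satisfies a large deviation principle with good rate $\mathcal I$ on a metric space. For events $E_N$,

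$$\limsup N^{-1}\log\mathbb P(E_N)\le-\inf\mathcal I(\xi),$$

where $\xi$ ranges over subsequential limits of values taken by $\xi_N$ on $E_N$. To prove this, apply the upper bound to the closure of all such values with $N\ge n$. Then let $n\to\infty$, using compactness of the level sets.

**Lemma 6.** *Under the hypothesis of Theorem 1, $\hat s(\theta)$ satisfies the large deviation upper bound with rate $I_0$, and $\hat s(b_1)$ satisfies it with rate $I_1$.*

*Proof.* We treat $\theta$. For $b_1$, omit the last step. By monotonicity of the rate, it suffices to bound the two tails.

*Lower tail.* This part holds for all priors. For a sequence of vectors define

$$S(b)=\lim_{K\to\infty}\liminf_N\int\min(x^2,K^2)\,\hat\rho(b)(dx).$$

We claim that, for $0<z<S(b)$ and $x>0$,

$$\limsup\nu_b([-x,x])\le\mathbb P(\sqrt z\,|G|\le x). \tag{B2}$$

Pass to a subsequence on which the empirical law of the $|b_i|$ converges on $[0,\infty]$.

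If the limit has no mass at infinity, the entries below a suitable fixed level contribute an asymptotically Gaussian summand of variance greater than $z$. Adding an independent variable cannot increase the mass that a centered Gaussian gives to $[-x,x]$. This proves Eq. (B2) in this case.

If the limit has mass $p>0$ at infinity, we use the Kolmogorov–Rogozin inequality [15]. For independent $\xi_i$ it states that

$$\mathcal Q\Big(\sum_i\xi_i\Big)\le C\Big[\sum_i\big(1-\mathcal Q(\xi_i)\big)\Big]^{-1/2},$$

where $\mathcal Q$ is the largest probability of an interval of a given length. Take length $K/\sqrt N$. Eventually at least $pN/2$ entries have $|b_i|>K$, so $\limsup\nu_b([-x,x])\le Cx/(K\sqrt p)$. Letting $K\to\infty$ proves Eq. (B2).

It follows that $\liminf Q_{\nu_b}(g)\ge\sqrt z\,g$ for $g>0$. By monotonicity this bound is locally uniform. Thus, along any realizations with $\hat\rho(a)\to\rho$ and $\hat\rho(g_l)\to\gamma_l$ weakly, induction over the layers gives

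$$\liminf\hat s(\theta)\ge S(\theta)\ge m_2(\rho)\prod_{l<L}m_2(\gamma_l).$$

Apply Sanov's theorem and (U) to the event $\hat s(\theta)\le s\le1$. At a limit of finite rate, each $m_2(\gamma_l)$ is positive and finite, so $m_2(\rho)$ is finite. The inequalities

$$D(\rho\|\mu_{L+1})\ge J(m_2(\rho)),\qquad D(\gamma_l\|\mathcal N(0,1))\ge\eta(m_2(\gamma_l))$$

show that the rate is at least $I_0(s)$.

*Upper tail.* If $\mu_{L+1}$ is not sub-Gaussian, then $\int e^{\lambda w^2}d\mu_{L+1}=\infty$ for every $\lambda>0$. Hence $I_0=0$ on $[1,\infty)$, and there is nothing to prove.

Otherwise the hidden priors are sharp, so

$$\mathbb E[e^{tb_{l,j}}\mid b_{l+1}]\le e^{t^2\hat s(b_{l+1})/2}.$$

Integrating over Gaussian $t$ bounds the positive exponential moments of $b_{l,j}^2$ by their Gaussian values. Let $N_l$ be the length of $b_l$. By Chernoff's inequality, the ratio $\hat s(b_l)/\hat s(b_{l+1})$ is at least $u\ge1$ with conditional probability at most $e^{-N_l\eta(u)}$. Also, $\mathbb P(\hat s(a)\ge v)\le e^{-NJ(v)}$ for $v\ge1$.

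On the event $\hat s(\theta)\ge s>1$, clip $\hat s(a)$ and these ratios to $[1,s]$. Their product is still at least $s$. Round each down to a power of $1+\delta$. A finite union bound gives rate at least $I_0(s(1+\delta)^{-L-1})$. Let $\delta\to0$. ∎

## Appendix C: Proof of Theorem 1

**Spherical averages:** Put $\tilde X=\sigma^{L+1}X_0/\sqrt{N_0}$ and

$$\ell(\xi)=\exp\big(-|Y-\tilde X^\top\xi|^2/2T\big),$$

so that $Z=\mathbb E\,\ell(O^\top\theta)$. Let $\Psi(s)$ be the average of $\ell$ over the sphere $\hat s=s$.

On $\{\hat s\le R\}$, the function $\log\ell$ is $C_R\sqrt N$-Lipschitz. After passing to a subsequence, $N^{-1}\log\Psi$ therefore converges locally uniformly to a continuous function $\psi$. The conclusions will not depend on the subsequence.

By (D), at least $cN$ eigenvalues of $\tilde X\tilde X^\top$ exceed $c$. Thus $\ell(\xi)\le e^{CN-c|\xi_\parallel|^2}$, where $\xi_\parallel$ is the projection onto their span. The spherical average of this bound decreases with the radius. Comparing with $\mathcal N(0,sI/2)$ gives

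$$\Psi(s)\le2e^{CN}(1+cs)^{-cN}. \tag{C1}$$

Since $Z_G(q)=\mathbb E\Psi(q\hat s(g_0))$, Varadhan's lemma gives $\phi(q)=\max_u[\psi(qu)-\kappa\eta(u)]$. Consequently

$$F=\max_s[\psi(s)-I_0(s)].$$

**Upper bound:** We have $\mathbb E_OZ=\mathbb E\Psi(\hat s(\theta))$. By Lemma 6 and Eq. (C1), this is at most $e^{N(F+o(1))}$. Markov's inequality gives the upper bound in Eq. (5).

**Lower bound:** Fix $s$, and let $\bar\ell(\theta)$ be the average of $\ell(O^\top\Pi\theta)$ over permutations $\Pi$. Any two vectors $\theta,\xi\in\mathcal G_\epsilon(s)$ are within $2\epsilon\sqrt{N_0}$ of each other after sorting. Hence $\bar\ell(\theta)\ge e^{-C\epsilon N}\bar\ell(\xi)$.

Let $\xi$ be uniform on the sphere $\hat s=s$. Then $\mathbb E_\xi\bar\ell(\xi)=\Psi(s)$ for every $O$, while

$$\mathbb E_O\mathbb E_\xi\big[\bar\ell(\xi);\ \xi\notin\mathcal G_\epsilon(s)\big]=\Psi(s)\,\mathbb P(\xi\notin\mathcal G_\epsilon(s))=o(\Psi(s)).$$

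The prior of $\theta$ is exchangeable. Therefore, with probability tending to one,

$$Z\ge\tfrac12e^{-C\epsilon N}\,\Psi(s)\,\mathbb P(\theta\in\mathcal G_\epsilon(s)). \tag{C2}$$

This inequality holds for all priors. Together with Eq. (A1) it proves Eq. (5).

**Concentration of the norm:** Assume that $q_*$ is unique. Every maximizer of $\psi-I_0$ is $q_*u$, where $u$ maximizes $\psi(q_*u)-\kappa\eta(u)$. Under $\pi_{q_*}$, every neighborhood of such a value of $\hat s$ has probability $e^{-o(N)}$. But $\pi_{q_*}$ is Gaussian with covariance at most $q_*I$, so $\sqrt{\hat s}$ concentrates exponentially. The maximizer $s_*$ is therefore unique.

Lemma 6, Eq. (C1) and $\mathbb E\hat s(\theta)=1$ give, for each $\delta>0$,

$$\mathbb E\big[(1+\hat s)\Psi(\hat s);\ |\hat s-s_*|\ge\delta\big]\le e^{N(F-c_\delta)} \tag{C3}$$

for some $c_\delta>0$ and all large $N$. If $q_*=0$, this and Eq. (5) prove Eq. (6). From now on $q_*>0$, so that

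$$I_0(s_*)=I_1(q_*)+\kappa\eta(s_*/q_*). \tag{C4}$$

**The posterior weight histogram is Gaussian:** Let $y=\tilde XY/|\tilde XY|$ and $k(\xi)=y^\top\xi/|\xi|$. Under $\pi_{q_*}$ with $O=I$, the variable $y^\top\xi$ has bounded variance and mean

$$\frac{q_*Y^\top\tilde X^\top\tilde X(q_*\tilde X^\top\tilde X+TI)^{-1}Y}{|\tilde XY|}\ge c\sqrt N.$$

Thus $k\ge k_0>0$ except with probability $e^{-cN}$.

Weight the uniform measure on each sphere $\hat s=s$ by $\ell$, and normalize. For $|s-s_*|<\delta$, the resulting laws of the direction differ from one another by factors at most $e^{C\delta N}$. The law $\pi_{q_*}$ is a mixture of these weighted spheres and is concentrated on that range. For small $\delta$, each of them therefore gives exponentially small mass to $\{k<k_0\}$.

Fix $\epsilon>0$, and take $\delta$ small also compared with $\epsilon$. Consider $\theta\notin\mathcal G_\epsilon(s_*)$ with $|\hat s(\theta)-s_*|<\delta$, and set $\tilde\theta=\theta/\sqrt{\hat s(\theta)}$. For laws of second moment one, weak convergence to $\mathcal N(0,1)$ implies convergence in $d_2$. Hence there is $\delta_1>0$, independent of $\theta$ and $N$, such that the empirical characteristic function $\chi$ of $\tilde\theta$ satisfies

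$$|\chi(t)-e^{-t^2/2}|\ge\delta_1\quad\text{for some }|t|\le1/\delta_1.$$

Conditionally on $O^\top\theta=\xi$,

$$\sqrt{N_0}\,Oy=k\tilde\theta+\sqrt{1-k^2}\,\zeta,$$

where $k=k(\xi)$ and $\zeta$ is uniform on the sphere of radius $\sqrt{N_0}$ in $\theta^\perp$. Outside an exponentially unlikely event, $\zeta$ can be coupled to a standard Gaussian vector within any prescribed positive multiple of $\sqrt N$.

For $k\ge k_0$, Hoeffding's inequality now shows that the empirical characteristic function of $\sqrt{N_0}Oy$ at $t/k$ concentrates exponentially at $\chi(t)e^{-(1-k^2)t^2/2k^2}$. This value is bounded away from $e^{-t^2/2k^2}$.

For small $\epsilon'$, the event $\Omega=\{\sqrt{N_0}Oy\in\mathcal G_{\epsilon'}(1)\}$ consequently satisfies

$$\mathbb E_O[\ell(O^\top\theta);\Omega]\le e^{-cN}\Psi(\hat s(\theta)),$$

uniformly over these $\theta$. The event $\Omega$ does not depend on $\theta$, and $\mathbb P(\Omega)\to1$. Integrate over the prior, and use Eqs. (C3) and (5) with Markov's inequality. We obtain

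$$\int_{\mathcal G_\epsilon(s_*)^c}(1+\hat s)\,d\pi\to0\quad\text{in probability}. \tag{C5}$$

**Coupling to the Gaussian posterior:** Write $\mathcal G=\mathcal G_\epsilon(s_*)$. By Eq. (C5), conditioning $\pi$ on $\mathcal G$ moves it by $o(\sqrt N)$ in $d_2$. Draw $\theta$ from this conditioned law. Independently draw a vector from $\mathcal N(0,s_*I)$ conditioned on $\mathcal G$. Rearrange its entries into the order of those of $\theta$, breaking ties at random. The result $\xi$ satisfies $|\xi-\theta|\le2\epsilon\sqrt{N_0}$.

If $\theta$ were drawn from the prior conditioned on $\mathcal G$, exchangeability would make $\xi$ itself a conditioned $\mathcal N(0,s_*I)$ vector. The likelihoods of $\theta$ and $\xi$ differ by a factor at most $e^{C\epsilon N}$. On $\mathcal G$, the density of $\mathcal N(0,s_*I)$ relative to $\mathcal N(0,q_*I)$ is $e^{N_0[\eta(s_*/q_*)+O(\epsilon)]}$. Therefore

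$$\frac{d\,\mathrm{law}(\xi)}{d\pi_{q_*}}\le2e^{C\epsilon N}\,e^{N_0\eta(s_*/q_*)}\,\frac{\mathbb P(\theta\in\mathcal G)\,Z_G(q_*)}{Z\,\pi(\mathcal G)}.$$

By Lemma 6 and Eqs. (5), (C4) and (C5), the right side is at most $e^{e(\epsilon)N}$ with probability tending to one, where $e(\epsilon)\to0$ as $\epsilon\to0$.

Talagrand's inequality [16], for a Gaussian of covariance at most $q_*I$, reads $d_2(\cdot,\pi_{q_*})^2\le2q_*D(\cdot\|\pi_{q_*})$. Applying it to the law of $\xi$ and letting $\epsilon\to0$ proves Eq. (6).

**Gaussian first layer:** In this case $\theta$, given $b_1$, has law $\mathcal N(0,qI)$ with $q=\hat s(b_1)$, as in [2]. The orientation is therefore irrelevant. At $T=0$, the data reweight $q$ by

$$q^{-P/2}\exp\big(-Pr_0/2\sigma^{2L}q\big),$$

interpreted as zero at $q=0$. Appendix A and Lemma 6 give a large deviation principle for $q$ with rate $I_1$. Since $\phi_0\to-\infty$ at both $0$ and $\infty$, Laplace's method gives exponential concentration on the maximizers. The factor $q^{-P/2}$ also controls the first moment at infinity. This proves part (ii). ∎

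## Appendix D: Two effects of spikes

**Proof of Theorem 3.** By (D), the limit of $N^{-1}Y^\top(UK_0+TI)^{-1}Y$ is strictly decreasing in $U$. Also, $I_1$ is finite on $(0,\infty)$. Scaling up $Y$ therefore makes every maximizer $q_*$ arbitrarily large.

Let $(v,u)$ attain Eq. (4) at such a $q_*$. Sub-Gaussianity gives $J(v)\ge cv-C$, whereas the choice $v=1$ gives $I_1(q_*)\le Cq_*^{1/(L-1)}$. Hence $v\le C\sqrt{q_*}$, and $u$ is arbitrarily large.

Since the prior is not sharp, there are $y_0>0$ and $\vartheta>0$ with

$$\Lambda^*(y_0)\le(1-\vartheta)y_0^2/2.$$

Follow the chain used for Eq. (A1) down to layer $3$, where its second moment is some $z>0$. The next two steps would cost $2\eta(u)=u-1-\log u$ and produce second moment $zu^2$. We replace them as follows.

For a large integer $k$, define $\delta$ and $x$ by

$$k\delta y_0^2=u-1-1/u,\qquad \delta x^2=zu.$$

In layer $2$, take $\rho_2=(1-\delta)\mathcal N(0,z)+\delta\mathcal N(x,z)$ and no spikes. By convexity of relative entropy, this costs at most $u/2$.

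In layer $1$, take $\rho_1=\mathcal N(0,z(1+u))$, which costs nothing, and add $k$ spikes equal to $\delta xy_0$. Jensen's inequality gives $\Lambda_{\omega_2}(t)\ge\delta\Lambda(tx)$. The spikes therefore cost at most

$$k\delta\Lambda^*(y_0)\le(1-\vartheta)u/2.$$

We have $m_2(\rho_1)+|c_1|^2=zu^2$, at a total cost of at most $(1-\vartheta/2)u$. For large $u$ this saves a fixed positive amount, independent of $k$.

As $k\to\infty$, the central limit theorem gives $\nu_{\omega_1}\to\mathcal N(0,zu^2)$. The estimate for non-spike entries in Lemma 5 used only weak convergence of $\nu_b$. It thus holds, up to any prescribed error, uniformly in a weak neighborhood of this Gaussian.

Choose $s$ with $\phi(q_*)=\psi(s)-\kappa\eta(s/q_*)$. The variance $zu^2$ can be made arbitrarily close to $q_*$. For each $\epsilon$, taking $k$ large then lets the last step reach $\mathcal G_\epsilon(s)$ at a cost arbitrarily close to $\kappa\eta(s/q_*)$. Equation (C2), with $\epsilon$ small, turns the saving into a strict improvement over $F$. ∎

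**Proof of Proposition 2.** Follow the zero-cost chain down to layer $2$. There $\rho_2$ is binary or standard Gaussian, so

$$\Lambda_{\omega_2}(t)\ge|t|\sqrt{2/\pi}-\log2.$$

The state $\omega_1=(\mathcal N(0,T),(\frac12))$ therefore costs at most $\eta(T)+\log2\le\frac12\log(1/T)+\log2$.

Condition on $b_1\in B_{\sqrt T}(\omega_1)$. With probability $2^{-N_0}$, the first row of $W_1$ equals $2\theta_*^\top$. Given this, the mean of $|\theta-\theta_*|^2$ is at most $5TN_0$. So $|\theta-\theta_*|^2\le10TN_0$ with conditional probability at least $1/2$.

On the event $\|K_0\|\le C$, whose probability tends to one, Lemma 5 gives

$$Z\ge e^{-CN}T^{N/2}$$

for large $N$, with $C$ independent of $T$.

Put $d=|\theta-\theta_*|^2/N_0$. The likelihood averaged over the Gaussian inputs is $(1+d/T)^{-P/2}$, and the prior mean of $d$ is $5/4$. Hence

$$\mathbb E_X\big[Z\langle d\,1_{d>\delta}\rangle\big]\le\tfrac54(T/\delta)^{P/2}.$$

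Take $\delta=C'T^{1-1/\alpha}$ with $C'$ sufficiently large. Markov's inequality then gives $\langle d\,1_{d>\delta}\rangle\to0$ in probability. ∎

## Appendix E: Proof of Theorem 4

**Extreme quantiles:** Let $\Gamma_\nu$ denote the log-moment generating function of $\nu$. The even convex functions with $0\le\lambda(t)\le Ct^2$ form a compact set under pointwise convergence. On this set define

$$H(\lambda)=\inf_{t>0}\frac{1/2+\lambda(t)}t=\max\{y:\lambda^*(y)\le1/2\}.$$

The function $H$ is continuous. Indeed, $\lambda(t)/t$ is nondecreasing for $t>0$, so for large $A$, restricting the infimum to $[1/A,A]$ changes it by at most $1/(2A)$.

**Lemma 7.** *Let $\nu_n$ be laws of the form $\sqrt u\,G+\sum_ic_iw_i$, with bounded variances and a fixed regular prior. Let $g_n\to\infty$ and $g_n'/g_n\to1$. Put $\lambda_n(t)=g_n^{-2}\Gamma_{\nu_n}(tg_n)$. Then*

$$Q_{\nu_n}(g_n')/g_n-H(\lambda_n)\to0.$$

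*Proof.* Let $f_y(t)=\Lambda(ty)/y^2$, with $f_0(t)=t^2/2$ and $f_\infty(t)=\beta t^2/2$. By regularity, this family is continuous in $y\in[0,\infty]$. Each $\lambda_n$ is a mixture of the $f_y$ with bounded total mass. Along a subsequence the mixing measures converge, so $\lambda_n$ converges to a mixture $\lambda$. This limit is finite and differentiable.

By Gärtner–Ellis, a sample from $\nu_n$ divided by $g_n$ has rate $\lambda^*$ at speed $g_n^2$. We have $\lambda^*(y)>1/2$ for $y>H(\lambda)$. By convexity, $\lambda^*(y)<1/2$ for $0\le y<H(\lambda)$. Comparison with $\mathbb P(G>g_n')=e^{-g_n^2(1/2+o(1))}$ proves the claim. ∎

**Reduction to a deterministic statement:** Lemma 5 gives the lower bound in part (i). For the upper bound, use Eq. (B1) for all $0\le l\le L$.

Sub-Gaussian tails give $|Q_\nu(g)|\le C\sqrt{m_2(\nu)}(1+|g|)$ for the laws in Lemma 7. Thus

$$\hat s(\theta)\le C\prod_l(1+\hat s(g_l)),$$

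which gives exponential tightness.

For a standard Gaussian vector, $(\hat\rho,\hat s)$ satisfies a large deviation principle at speed equal to its length [17]. Its good rate function is

$$\mathcal I(\gamma,s)=\tfrac s2+\tfrac12\log2\pi-\mathsf h(\gamma)\qquad(s\ge m_2(\gamma)),$$

and is infinite otherwise. Here $\mathsf h$ is differential entropy.

By (U), it suffices to prove the following deterministic statement. Suppose that realizations satisfy $(\hat\rho(g_l),\hat s(g_l))\to(\gamma_l,s_l)$, with finite rates. Then there are chains, depending on $N$, whose endpoints are asymptotic to $(\hat\rho(\theta),\hat s(\theta))$ and for which

$$\limsup\mathcal A\le\sum_ln_l\,\mathcal I(\gamma_l,s_l). \tag{E1}$$

For these realizations, $|b_{l,j}|\le C(1+|g_{l,j}|)$.

**Separating the scales:** Let $M=\log N$. Choose $\tau_0\in[N^{1/8},N^{3/8}]$, and define the other thresholds by

$$\tau_l\tau_{l+1}=\sqrt N.$$

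Call an index in layer $l$ *small* if $|g_{l,j}|<\tau_l/M$, and *large* if $|g_{l,j}|>\tau_lM$.

The choices $\tau_0=N^{1/8}M^{3k}$ give a diverging number of disjoint intermediate windows in each layer. Since $\sum_l|g_l|^2\le CN$, one choice makes the intermediate entries have total square $o(N)$ in all layers. The same then holds for the corresponding entries of $b_l$.

**Constructing the chain:** Let $\tilde g_l$ and $\tilde b_l$ be obtained by setting all non-small entries to zero. Then $\hat\rho(\tilde g_l)\to\gamma_l$. Let $\gamma_l^N$ be the histogram density of $\tilde g_l$, with bin width tending to zero sufficiently slowly that

$$\liminf\mathsf h(\gamma_l^N)\ge\mathsf h(\gamma_l).$$

Such a choice exists. At fixed bin width, the bin probabilities converge because $\gamma_l$ has a density. Fatou's lemma applies to the sum of $-p\log p$ over bins, and averaging $\gamma_l$ over bins does not decrease its entropy.

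Given $\omega=\omega_{l+1}$, let $\rho_l$ be the image of $\gamma_l^N$ under $Q_{\nu_\omega}$. For each large entry $g=g_{l,j}$, introduce a spike

$$c_{l,j}=\frac g{\sqrt N}\,H\Big(t\mapsto\frac N{g^2}\Lambda_\omega(tg/\sqrt N)\Big).$$

The definition of $H$ gives $\Lambda_\omega^*(c_{l,j})\le g^2/2N$. Relative entropy decreases under maps, so

$$D(\rho_l\|\nu_\omega)\le\tfrac12m_2(\gamma_l^N)+\tfrac12\log2\pi-\mathsf h(\gamma_l^N).$$

Adding these bounds proves Eq. (E1).

**The chain follows the realization:** We prove by downward induction that

$$d_2(\rho_l,\hat\rho(\tilde b_l))\to0,\qquad \sum_{j\ \mathrm{large}}\big(c_{l,j}-b_{l,j}/\sqrt N\big)^2\to0. \tag{E2}$$

Write $b=b_{l+1}$ and $\omega=\omega_{l+1}$. We first show that

$$\sup_{0<|t|\le\tau_l}\frac{|\Gamma_{\nu_b}(t)-\Gamma_{\nu_\omega}(t)|}{t^2}\to0,\qquad \sup_{|t|\ge\tau_l}\frac{|\Gamma_{\nu_b}(t)-N\Lambda_\omega(t/\sqrt N)|}{t^2}\to0. \tag{E3}$$

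For $l=L$, the first difference is zero and the second statement is regularity.

For $l<L$, write $\Gamma_{\nu_b}(t)=\sum_i\Lambda(tb_i/\sqrt N)$. Convexity and sub-Gaussianity imply

$$|\Lambda(x)-\Lambda(x')|\le C|x-x'|(|x|+|x'|).$$

By Eq. (E2) in layer $l+1$, we may therefore replace the small entries by $\rho_{l+1}$, or the large entries by $\sqrt Nc_{l+1}$, at an error $o(1)t^2$. The intermediate entries also contribute $o(1)t^2$.

For $|t|\le\tau_l$, every small entry has argument $tb_i/\sqrt N=O(1/M)$. Together they contribute $\frac12t^2(m_2(\rho_{l+1})+o(1))$. This proves the first statement in Eq. (E3).

For $|t|\ge\tau_l$, the large indices with $|b_i|<|g_{l+1,i}|/\sqrt M$ have total square $O(N/M)$ and can be discarded. All other large indices have $|tb_i|/\sqrt N\ge\sqrt M$. Together they contribute $\frac12t^2(\beta|c_{l+1}|^2+o(1))$. This proves the second statement.

The second statement in Eq. (E3), Lemma 7 and uniform continuity of $H$ give

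$$b_{l,j}-\sqrt Nc_{l,j}=o(|g_{l,j}|)$$

uniformly over large indices. This is the second half of Eq. (E2).

For the first half, choose $j$ uniformly, and choose $g'$ uniformly in the bin containing $g=\tilde g_{l,j}$. The pair $(Q_{\nu_b}(g),Q_{\nu_\omega}(g'))$ couples $\hat\rho(\tilde b_l)$ with $\rho_l$. Given $\epsilon>0$, Lemma 7 and the first statement in Eq. (E3) provide a $K$ such that, for large $N$,

$$|Q_{\nu_b}(g)-Q_{\nu_\omega}(g')|\le\epsilon|g|\qquad\text{whenever }|g|\ge K.$$

This range contributes at most $C\epsilon^2$ to the squared distance.

For $|g|<K$, use Eq. (E3) at fixed $t$. Along a further subsequence of any given subsequence, $\nu_b$ and $\nu_\omega$ converge to the same law $\nu$. Their quantile maps converge to $Q_\nu$ along every sequence approaching a continuity point of $Q_\nu$. These points have full $\gamma_l$-measure, and both maps are uniformly bounded on this range. Its contribution therefore tends to zero.

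This proves Eq. (E2). At $l=0$ it identifies the endpoint and completes part (i). The same proof applies when the chain is stopped at layer $1$.

**Concentration of the single-layer term:** Exchangeability gives $Z=\mathbb E e^{N\Phi_O(\theta)}$. On $\{\hat s\le R\}$, the function $\Phi_O(\theta)$ is bounded, $C/\sqrt N$-Lipschitz in $\theta$, and $C$-Lipschitz in $O$ for the Frobenius norm. Concentration on $SO(N_0)$ [18] gives

$$\mathbb P_O\big(|\Phi_O(\theta)-\mathbb E_O\Phi_O(\theta)|>\delta\big)\le2e^{-c\delta^2N}. \tag{E4}$$

Rounding the entries to a grid of fixed spacing leaves only $e^{O(\sqrt N\log N)}$ vectors up to permutation. Hence $\Phi_O-\mathbb E_O\Phi_O\to0$ in probability, uniformly on $\{\hat s\le R\}$.

**Only the histogram and the norm matter:** Suppose that two sequences $\theta,\theta'$ have the same limit $(\rho,s)$ of $(\hat\rho,\hat s)$. We claim that

$$\mathbb E_O\Phi_O(\theta)-\mathbb E_O\Phi_O(\theta')\to0. \tag{E5}$$

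Choose $k\ge2$ with $k/N\to0$ sufficiently slowly that, after the $k$ entries of largest magnitude are removed, both empirical laws converge to $\rho$ in $d_2$. Up to permutations and changes of size $o(\sqrt N)$, the remaining entries of the two vectors then coincide, and the removed parts have a common norm.

Let $A$ be a set of $k$ coordinates, and let $z\in\mathbb R^A$ have that norm. Define $\Phi_O(A,z)$ like $\Phi_O$, placing $z$ on $A$ and averaging only over arrangements of the common entries on $A^c$.

Since $\hat\rho(\theta_*)$ converges in $d_2$, setting the teacher to zero on $A$ changes this quantity by $o(1)$, uniformly in $A$. The sorted restrictions of $\theta_*$ to different sets $A^c$ are also uniformly within $o(\sqrt N)$ of each other. Thus a rotation that permutes the remaining coordinates and maps $z$ to any other admissible $z'$ shows that $\mathbb E_O\Phi_O(A,z)$ is independent of $(A,z)$ up to $o(1)$. Its determinant can be fixed within the $k$ removed coordinates.

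The bound (E4) also holds for $\Phi_O(A,z)$. The pairs $(A,z)$ have a $\delta\sqrt N$-net of size

$$\binom{N_0}k(C/\delta)^k=e^{o(N)}.$$

All the $\Phi_O(A,z)$ are therefore simultaneously close to one deterministic number, with probability tending to one. Both $e^{N\Phi_O(\theta)}$ and $e^{N\Phi_O(\theta')}$ are averages of $e^{N\Phi_O(A,z)}$. Together with boundedness, this proves Eq. (E5).

**Conclusion:** By Eq. (E5), the functions $\phi_N$ are asymptotically equicontinuous on each compact set $\{m_2(\rho)\le s\le R\}$. Moreover,

$$\sup_{\hat s(\theta)\le R}\big|\Phi_O(\theta)-\phi_N(\hat\rho(\theta),\hat s(\theta))\big|\to0$$

in probability. Every subsequence has a further subsequence along which $\phi_N$ converges uniformly on these sets to a continuous function $\phi_\infty\le0$.

Part (i) and Varadhan's lemma give $N^{-1}\log Z\to\sup(\phi_\infty-I)$ in probability along this subsequence. By continuity of $\phi_\infty$, taking the lower semicontinuous envelope of the action does not change the supremum. The region $s>R$ is negligible for large $R$, both in $Z$ and in Eq. (11), because $\Phi_O$ and $\phi_N$ are nonpositive and $I$ is good. This proves part (ii). ∎
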